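# Capacity of Weakly State-Dependent Wiretap Channels: Secure Writing When the Dirt Is Not Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-alphabet State-Dependent Wiretap Channel (SD-WC) whose i.i.d. state is known non-causally to the transmitter and to the eavesdropper, but not to the legitimate receiver. Bafghi, Seyfe, Mirmohseni and Aref state conditions under which its secrecy capacity equals $C^*$, the capacity with an informed receiver. We prove a new upper bound and use it to find the capacity in cases where that formula fails.

Fix the state distribution, and take a state-free wiretap channel with positive transition probabilities, a strongly concave rate function and a full-support optimal input. Every SD-WC close enough to it has capacity $\max[I(X;Y)-I(X;Z,S)]$. For almost all of these channels, this is strictly below both $C^*$ and the Gel'fand–Pinsker capacity. For binary symmetric channels with state-dependent crossover probabilities, we obtain a closed form under an explicit condition on the eavesdropper's noise. Finally, for a class of regular channels, we give a necessary and sufficient single-letter condition for the capacity to equal $C^*$. An example shows that regularity cannot be dropped.

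## I. Introduction

Wyner [2] and Csiszár and Körner [3] determined how fast a message can be sent over a noisy channel while being hidden from an eavesdropper. Gel'fand and Pinsker [4] found the capacity $C_{GP}$ of a channel whose state is known in advance to the transmitter. Costa [5] showed that an additive state in Gaussian noise then costs nothing.

The SD-WC combines these problems. Achievable rates were given in [6], [7]. The best general single-letter rate that we know is due to Goldfeld, Cuff and Permuter [8], and Bunin et al. [9] extended it to secret keys. Matching converses are known when the receiver has the state [10], when the main channel is deterministic [8], [11], and for certain product channels with a less noisy eavesdropper [8], [9].

Bafghi et al. [1] consider an eavesdropper who also knows the state. Their Theorem 3 states that, under conditions on the rate of the state, the secrecy capacity $C_S$ equals the capacity $C^*$ obtained by giving the state to the receiver. This *dirty paper property* holds in their additive binary and Gaussian examples. We show that it can be destroyed by an arbitrarily small perturbation of the channel. The standard upper bound $\min\{C^*,C_{GP}\}$ is then not tight.

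In this paper we prove the following results for the model of [1].

- Theorem 1 is a new upper bound.
- Theorem 2 gives the exact capacity on an open set of channels with weak state dependence. For almost every channel in the set, $C_S<\min\{C^*,C_{GP}\}$. We know of no earlier capacity result of this kind for the model.
- Theorem 3 extends the binary formula of [1] to state-dependent noise levels, in an explicit range of parameters.
- Theorem 4 replaces the conditions of [1, Theorem 3] by a necessary and sufficient one, for the regular channels defined in Section V.

The new contributions are converses; the coding theorems come from [7]–[9]. The device of an auxiliary receiver is due to Gohari and Anantharam [12] and Gohari and Nair [13]. Goldfeld and Permuter [14] observed that an i.i.d. eavesdropper output can be treated as a Gel'fand–Pinsker state. Our bound instead charges a code for making such an output non-i.i.d. We use convex envelopes as in [15], [16].

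Section II gives the model and Section III the coding result. Sections IV and V contain the theorems, and Section VI concludes. The longer proofs are in the appendices.

## II. Channel Model, Definitions and Preliminaries

All alphabets are finite, and the channel alphabets have at least two letters. Logarithms are natural unless bits are specified, and $h$ is the binary entropy function. Auxiliary variables are conditionally independent of the channel outputs given $(X,S)$.

The state $S^n$ is i.i.d. with law $P_S$ of full support. A stochastic encoder maps $S^n$ and an independent uniform message $W$ to $X^n$. The channel $P(y,z|x,s)$ is memoryless. A rate is achievable if $W$ can be decoded from $Y^n$ with vanishing error probability while $I(W;Z^n,S^n)=o(n)$. The supremum of achievable rates is $C_S$. Define

$$c_s=\max_{P_{VX}}\,[I(V;Y|S=s)-I(V;Z|S=s)],\qquad C^*=\sum_sP_S(s)c_s. \tag{1}$$

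Equivalently, $C^*=\max[I(V;Y|U,S)-I(V;Z|U,S)]$. This is the expression in [1, Theorem 3], whose converse gives $C_S\le C^*$.

We use two identities. The chain rule gives

$$I(V;Y)-I(V;Z,S)=I(V;Y|S)-I(V;Z|S)-I(V;S|Y). \tag{2}$$

For sequences $A^n,B^n$ and $U_i=(A^{i-1},B_{i+1}^n)$, telescoping gives

$$H(A^n)-H(B^n)=\sum_i[H(A_i|U_i)-H(B_i|U_i)]. \tag{3}$$

This form of the Csiszár sum identity also holds under conditioning, and therefore with $I(W;\cdot)$ in place of $H(\cdot)$.

## III. Overview of the Coding Strategy

The scheme of [8] has two layers. The inner layer $U$ is not secret and may describe the state to the receiver. The outer layer $V$ carries the message.

**Lemma 1** ([8], [9, Theorem 1]). *For every $P_{UVX|S}$,*

$$C_S\ge I(V;Y|U)-I(V;Z,S|U)-[I(U;S)-I(U;Y)]^+. \tag{4}$$

This is the cited result with eavesdropper output $(Z,S)$ and no key. Its further constraint $R\le I(U,V;Y)-I(U,V;S)$ is then redundant. Taking $U$ constant and $V=X$ gives a special case of the rate in [7]:

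$$C_S\ge \max_{P_{X|S}}\,[I(X;Y)-I(X;Z,S)]. \tag{5}$$

The codes of [8], [9] have vanishing unnormalized leakage, so our capacity results also hold under strong secrecy.

## IV. Results on the Capacity of the SD-WC

### A. An Upper Bound

We introduce a fictitious output $G$ that is stronger than the eavesdropper's.

**Theorem 1 (Upper bound).** *Let a channel $P_{G|X,S}$ and $\rho\in[0,1]$ satisfy*

$$I(T;Z|S)\le\rho\, I(T;G|S)\quad\text{for every law of }(T,X,S). \tag{6}$$

*With $\lambda=1-\rho$,*

$$\begin{aligned}C_S\le\sup_{P_{UVX|S}}\big\{&I(V;Y|U)-I(V;G,S|U)+\lambda[I(U;Y)-I(U;G,S)]\\&+I(X;G|S)-I(X;Z|S)\big\}.\end{aligned} \tag{7}$$

*Proof.* Given a code, generate $G^n$ memorylessly from $(X^n,S^n)$. Fano's inequality and secrecy give

$$nR-o(n)\le[I(W;Y^n)-I(W;G^n,S^n)]+[I(W;G^n|S^n)-I(W;Z^n|S^n)].$$

Let $Q$ be a uniform time index, and let $X,S,Y,Z,G$ denote the letters at time $Q$. Put

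$$V=W,\quad U=(Q,Y^{Q-1},G_{Q+1}^n,S_{Q+1}^n),\quad T=(Q,(S_j)_{j\ne Q},G^{Q-1},Z_{Q+1}^n).$$

By (3), the first bracket is $n[I(V;Y|U)-I(V;G,S|U)]$. The second is $n$ times

$$\begin{aligned}I(V;G|T,S)-I(V;Z|T,S)={}&[I(X;G|S)-I(X;Z|S)]-[I(T;G|S)-I(T;Z|S)]\\&-[I(X;G|T,V,S)-I(X;Z|T,V,S)]\\ \le{}& I(X;G|S)-I(X;Z|S)-\lambda I(T;G|S),\end{aligned}$$

where (6) was used twice. Since the state is i.i.d., (3) also gives

$$H(G,S|U)-H(Y|U)=\tfrac1n[H(G^n,S^n)-H(Y^n)]\ge H(S)+H(G|S,T)-H(Y).$$

Hence $I(T;G|S)\ge I(U;G,S)-I(U;Y)$, and (7) follows. ∎

### B. Capacity under Weak State Dependence

Call a state-free wiretap channel $(P_0(y|x),P_0(z|x))$ *nondegenerate* if:

- all its transition probabilities are positive;
- the rate function $f(p)=I(X;Y)-I(X;Z)$ has a negative definite Hessian throughout the simplex of input laws $p$;
- the maximizer $p^0$ of $f$ has full support.

An example is a pair of binary symmetric channels with crossover probabilities $0<b<e\le\frac12$.

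**Theorem 2 (Secrecy capacity).** *Fix a nondegenerate wiretap channel and a state law $P_S$. There is an $\epsilon>0$ such that every SD-WC satisfying*

$$|P(y|x,s)-P_0(y|x)|<\epsilon,\qquad|P(z|x,s)-P_0(z|x)|<\epsilon$$

*for all $x,y,z,s$ has*

$$C_S=\max_{P_{X|S}}\,[I(X;Y)-I(X;Z,S)]. \tag{8}$$

*For Lebesgue-almost every such channel, $C_S<\min\{C^*,C_{GP}\}$.*

*Outline of the proof.* We take $G$ to be $Y$ or $Z$ according to a fair coin. For small $\lambda$, a constant $U$ and $V=X$ then maximize (7). Appendix A gives the details. ∎

**Remark 1.** State-dependent permutations of the input alphabet or of the eavesdropper's alphabet do not change $C_S$. Theorem 2 therefore covers a full neighborhood of the additive binary channel of [1] whenever its noise levels satisfy $0<b<e\le\frac12$.

### C. An Example (Binary SD-WC)

Let $\sigma$ be any binary function of the state, and let

$$Y=X\oplus\sigma(S)\oplus\eta_1,\qquad Z=X\oplus\sigma(S)\oplus\eta_2.$$

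Given $X$ and $S=s$, the noises $\eta_1,\eta_2$ are Bernoulli with parameters $b_s,e_s\in[0,\frac12]$. Write $b_-=\min_sb_s$ and $b_+=\max_sb_s$, and assume $0<b_+<\frac12$. The state dependence need not be weak here.

**Theorem 3.** *Suppose that*

$$(1-2e_s)^2\le\frac{b_++b_-}{2b_+}\,(1-2b_+)^2\quad\text{for all }s. \tag{9}$$

*Then, for every $P_S$,*

$$C_S=\mathbb E\,h(e_S)-h(\mathbb E\,b_S). \tag{10}$$

The proof is in Appendix B.

**Remark 2.** For constant noise levels, (9) reads $e\ge b$, and (10) is the formula of [1, Theorem 4]. In general, the fraction in (9) is at least $\frac12$. Under (9) we have $C^*=\mathbb Eh(e_S)-\mathbb Eh(b_S)$, which exceeds (10) unless $b_s$ is constant. For two equiprobable states with $b_s\in\{0,0.1\}$ and $e_s=0.22$, we get $C_S\approx0.474$ bit, while $C^*\approx0.526$ and $C_{GP}>0.71$.

## V. The Dirty Paper Property

Call a state $s$ *rigid* if all maximizers in (1) give the same $H(Z|S=s)$. Call it *dead* if all maximizers have $I(V;Y|S=s)=0$. The channel is *regular* if either

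- every state is rigid, or
- all $P(y|x,s)$ are positive, and every state is either dead or rigid with $c_s>0$.

A state with a unique optimal input law is rigid. A state is dead if the eavesdropper is strictly less noisy there, meaning that $I(V;Z)>I(V;Y)$ whenever $I(V;Y)>0$.

**Theorem 4.** *A regular SD-WC has $C_S=C^*$ if and only if some $P_{UVX|S}$ satisfies*

$$I(V;Y|U,S)-I(V;Z|U,S)=C^*,\quad I(V;S|U,Y)=0,\quad I(U;S)\le I(U;Y). \tag{11}$$

*Proof.* Sufficiency follows for every channel from Lemma 1 and (2). Necessity is proved in Appendix C. ∎

**Corollary 1.** *Suppose that all $P(y|x,s)$ are positive. Suppose also that, for each $s$, the function $f_s=I(X;Y|S=s)-I(X;Z|S=s)$ is strictly concave in the input law, with maximizer $p_s$. Then $C_S=C^*$ if and only if the supports of the $p_s$ can be labeled bijectively by one set so that, under the inputs $p_s$, the law of the label given $(Y,S)=(y,s)$ does not depend on $s$.*

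*Proof.* The function $f_s$ vanishes at point masses and is positive elsewhere. Thus the maximizers in (1) are exactly the laws with $X\sim p_s$ and $X$ a function of $V$, and every state is rigid. If the labeling exists, (11) holds with $U$ constant and $V$ the label.

Conversely, assume (11) and put $T=(U,V)$. Then $X=x(T,S)$ for some function $x$, and $U-S-Y$ is a Markov chain. Hence $I(U;S|Y)=I(U;S)-I(U;Y)\le0$, and so $I(T;S|Y)=0$. This says that

$$P(t|y)=P(t|s)\,P(y|x(t,s),s)/P(y|s)\quad\text{for all }t,y,s.$$

In particular, every value of $T$ occurs in every state. Distinct inputs have distinct rows $P(\cdot|x,s)$, because $f_s>0$ on their proper mixtures. So $x(t,s)=x(t',s)$ if and only if $P(t|y)/P(t'|y)$ is constant in $y$. This equivalence relation does not involve $s$, and its classes are the labels. ∎

**Remark 3.** An i.i.d. state has rate $R_S=H(S)$. The second of the two alternative conditions in [1, Theorem 3] then always holds, since it bounds $R_S$ below by quantities that are at most $H(S)$. Our Theorems 2 and 3 show that this condition is not sufficient. Moreover, the test in Corollary 1 does not involve $P_S$, so the dirty paper property can fail for states of arbitrarily small entropy.

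**Proposition 1.** *There is a finite SD-WC with $C_S=C^*$ for which (11) has no solution.*

Appendix D gives the construction.

## VI. Discussions and Conclusions

The transmitter can describe the state to the receiver, but the description uses channel resources. Theorem 1 puts a price on such a description. For the channels of Theorems 2 and 3, the benefit never exceeds this price, and one Gel'fand–Pinsker layer is optimal. For regular channels, Theorem 4 determines when the receiver's ignorance of the state costs nothing.

We have not found the capacity of every SD-WC. The radius in Theorem 2 is not explicit and may depend on $P_S$. We do not claim that (9) is necessary for (10).

## Appendix A: Proof of Theorem 2

Call the state-free channel the *base* channel, and put $q^0=p^0\times P_S$. Let $G$ consist of a fair coin and, according to the coin, an output of the main channel or of the eavesdropper's channel.

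By the Hessian assumption, there is a $\kappa<1$ such that $\kappa I(X;Y|S=s)-I(X;Z|S=s)$ is concave for all $s$ and all channels near the base. Concavity gives $I(T;Z|S)\le\kappa I(T;Y|S)$. Thus (6) holds for $\rho\ge2\kappa/(1+\kappa)$, that is, for all small $\lambda>0$.

For any law $q$ of $(X,S)$, define

$$F(q)=I(X,S;Y)-I(X,S;G,S),\qquad K(q)=I(X;G|S)-I(X;Z|S),$$

$$\Gamma(q)=\max_V\,[I(V;Y)-I(V;G,S)]=F(q)-\check F(q),\qquad\Psi=\Gamma-\lambda F.$$

Here $\check F$ is the lower convex envelope of $F$. If $\hat\Psi$ is the upper concave envelope of $\Psi$, Theorem 1 gives

$$C_S\le\sup_{q:\,q_S=P_S}[\hat\Psi(q)+\lambda F(q)+K(q)]. \tag{12}$$

All these functions converge uniformly in $q$ as the channel tends to the base, because taking envelopes does not increase uniform distances.

**Step 1: $V=X$ attains $\Gamma(q)$ for $q$ near $q^0$ and channels near the base.**

Consider the linear function $\ell_q(r)=\mathbb E_r\log q(S|X,Y)$. If $X$ is constant under $r$, then

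$$F(r)=-H_r(S|X,Y)\ge\ell_q(r).$$

Also, $\ell_q(q)$ is the average of $F$ over the conditional laws of $q$ given $X$. It therefore suffices to prove $F\ge\ell_q$ everywhere.

At the base channel,

$$F(r)-\ell_{q^0}(r)=I(X;Y)-I(X;G|S)+D(r_S\|P_S)\ge\tfrac12f(r_X)+D(r_S\|P_S). \tag{13}$$

Both sides vanish at the points $r^x=\delta_x\times P_S$, and the right side is positive elsewhere. By (13) and strict concavity of $f$, moving mass from $(x,s)$ to $(x',s)$ with $x'\ne x$ gives $F-\ell_{q^0}$ a strictly positive derivative at $r^x$.

These derivatives are continuous in $r$, $q$ and the channel, since the transition probabilities and $P_S$ are positive. So, for some $\tau>0$, they stay positive on the set

$$\{r:\ r_X(x)>1-\tau,\ \|r_S-P_S\|<\tau\}.$$

On this set, moving all the mass of each state back to input $x$ does not increase $F-\ell_q$, and it ends at a point where $F\ge\ell_q$. Outside these sets, (13) has a positive minimum, so $F\ge\ell_q$ survives a small perturbation. This proves Step 1.

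**Step 2: $\hat\Psi=\Psi$ near $q^0$ for channels near the base.**

Put $d(q)=\sum_sq(s)\|q_{X|s}-p^0\|^2$. At the base channel, (2), $f\ge0$ and strong concavity give an $\alpha>0$ with

$$\Gamma(q)\le K(q)=\tfrac12\sum_sq(s)f(q_{X|s})\le\tfrac12f(p^0)-\alpha d(q).$$

If $L$ is the tangent to $F$ at $q^0$, then

$$F(q)=L(q)+D(q_S\|P_S)+\sum_sq(s)D(q_{G|s}\|q^0_G)-D(q_Y\|q^0_Y).$$

Each of the last two terms is at most $\beta d(q)$ in absolute value, for some constant $\beta$. Fix an admissible $\lambda>0$ with $\lambda\beta<\alpha$. Then

$$\Psi(q)\le\tfrac12f(p^0)-\lambda L(q)-\lambda D(q_S\|P_S)-(\alpha-\lambda\beta)d(q), \tag{14}$$

with equality at $q^0$. By Pinsker's inequality, $\Psi$ lies at least $c\|q-q^0\|^2$ below the affine function $\frac12f(p^0)-\lambda L$, for some $c>0$.

By Step 1, $\Psi$ is jointly smooth in $q$ and the channel near the base point. Its Hessian there is negative definite. So, for nearby channels, $\Psi$ is concave on a fixed ball $\mathcal N$ around $q^0$.

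Take a sufficiently small ball $\mathcal N'\subset\mathcal N$ around $q^0$, and channels sufficiently near the base. The tangent to $\Psi$ at any point of $\mathcal N'$ lies above $\Psi$ on $\mathcal N$ by concavity, and outside $\mathcal N$ by the margin in (14). Hence $\hat\Psi=\Psi$ on $\mathcal N'$.

**Step 3: conclusion.**

At the base channel, (14) gives $\hat\Psi\le\frac12f(p^0)-\lambda L$. The objective in (12) is therefore at most $f(p^0)-(\alpha-\lambda\beta)d(q)$, with equality at $q^0$. By uniform convergence, the supremum for nearby channels may be restricted to $\mathcal N'$. There the objective equals

$$\Gamma+K=I(X;Y)-I(X;Z,S).$$

With (5), this proves (8), and the maximum is attained at a law of full support.

Consequently $C_S\le C_{GP}-I(X;Z|S)<C_{GP}$, except on the null set where $P(z|x,s)$ does not depend on $x$. For small $\epsilon$, Corollary 1 also applies, and every $p_s$ has full support. Thus $C_S=C^*$ would force the cross ratios

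$$\frac{P(y|x,s)P(y'|x',s)}{P(y'|x,s)P(y|x',s)}$$

to agree across states after some permutations of the inputs. This also defines a null set. ∎

## Appendix B: Proof of Theorem 3

Absorb $\sigma(S)$ into $X$. A uniform input independent of $S$ achieves (10) by (5).

For the converse, represent bits by $\pm1$ and put

$$\mu_s=1-2b_s,\quad\nu_s=1-2e_s,\quad\mu=1-2b_+,\quad\delta=b_+-b_-,\quad\theta=\mu_S-\mu\in[0,2\delta].$$

Let

$$\phi(t)=\log2-h\Big(\frac{1-t}2\Big)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},\qquad L=\phi'(\mu)=\operatorname{artanh}\mu.$$

Then $\mu x\le\phi'(\mu x)\le Lx$ for $x\in[0,1]$.

Let $G$ be $X$ passed through a binary symmetric channel with crossover probability $b_+$. A binary symmetric channel with crossover probability $(1-t)/2$ multiplies mutual information by at most $t^2$ [17]. So (9) gives (6) with $\lambda=\delta/(2b_+)$.

**Lemma 2.** *For any law of $(V,X,S)$, with $d_V=\mathbb E[\theta|V]$,*

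$$I(V;Y)-I(V;G)\le\mathbb E\phi(\mu+d_V)-\phi(\mu)+\frac{\delta L^2}{\mu}I(V;S).$$

*The last term may be omitted if $\mathbb EX=0$.*

*Proof.* Let $m_V=\mathbb E[X|V]$ and $k_V=\mathbb E[\theta X|V]$, with means $m$ and $k$. By symmetry, assume $m\ge0$. Put $y=\phi'(\mu m)\in[\mu m,Lm]$. The left side equals

$$\mathbb E[\phi(\mu m_V+k_V)-\phi(\mu m_V)]-[\phi(\mu m+k)-\phi(\mu m)].$$

The second bracket is at least $ky$, by convexity. Since $|k_V|\le d_V$ and $\phi''(t)$ increases with $|t|$, comparing integral Taylor remainders gives

$$\phi(\mu m_V+k_V)-\phi(\mu m_V)-k_V\phi'(\mu m_V)\le\phi(\mu+d_V)-\phi(\mu)-d_VL.$$

The left side of the lemma therefore exceeds $\mathbb E\phi(\mu+d_V)-\phi(\mu)$ by at most

$$\mathbb E[\theta g(m_V)],\qquad g(x)=|\phi'(\mu x)-y|-L.$$

If $m=0$, then $g\le0$ on $[-1,1]$. In general, $g(x)\le y(m-x)-\mu m^2$ on $[-1,1]$. To check this, note that the right side is at least $-yx$, and consider three cases:

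- For $x\le0$, we have $g(x)\le L|x|+y-L\le-yx$.
- For $x\ge m$, we have $g(x)\le-y\le-yx$.
- For $0\le x\le m$, we have $g(x)\le y-L-\mu x$. This affine function obeys the bound at both endpoints.

Let $D_s=D(P_{V|S=s}\|P_V)$. Pinsker's inequality gives $|m-\mathbb E[m_V|S=s]|\le\sqrt{2D_s}$. Hence

$$\mathbb E[g(m_V)|S=s]\le Lm\sqrt{2D_s}-\mu m^2\le\frac{L^2D_s}{2\mu}.$$

Multiply by $\theta\in[0,2\delta]$ and average over $s$. ∎

Now take any law in (7). Multiply $X$ by an independent uniform sign, and append that sign to $U$. The only part of the objective that changes is

$$\lambda H(Y)+\rho H(G|S)-H(Z|S).$$

It becomes zero. Before the change it was at most zero, because $\phi(\nu_st)\le\rho\phi(\mu t)$ for $|t|\le1$. So we may assume that $X$ is uniform and independent of $S$.

We may also include $U$ in $V$. The objective then equals

$$\rho[I(V;Y|U)-I(V;G,S|U)]+\lambda[I(V;Y)-I(V;G,S)]+\phi(\mu)-\mathbb E\phi(\nu_S).$$

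In the first bracket, use $I(V;G,S|U)\ge I(V;G|U)$, apply Lemma 2 for each value of $U$, and use $I(V;S|U)\le I(V;S)$. In the second, $G$ is independent of $S$, so $I(V;G,S)\ge I(V;G)+I(V;S)$, and Lemma 2 applies with $\mathbb EX=0$. The objective is thus at most

$$\mathbb E\phi(\mu+d_V)-\mathbb E\phi(\nu_S)+(\delta L^2/\mu-\lambda)I(V;S).$$

Next, $\mathbb E\phi(\mu+d_V)=\phi(\mathbb E\mu_S)+I(V;\eta_1)$. The noise $\eta_1$ can be generated by consulting $S$ only with probability $\delta$, so $I(V;\eta_1)\le\delta I(V;S)$. Finally, $L\le\sinh L=\mu/\sqrt{1-\mu^2}$ gives

$$\delta\Big(1+\frac{L^2}\mu\Big)\le\frac\delta{1-\mu}=\lambda.$$

Therefore $C_S\le\phi(\mathbb E\mu_S)-\mathbb E\phi(\nu_S)$, which is (10). ∎

## Appendix C: The Converse Proof of Theorem 4

If every state is rigid, put $J=0$. Otherwise, let $J=J(S)$ be the indicator of a dead state. For a law $q$ of $(X,S)$, define

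$$\Delta(q)=\mathbb E_qc_S-\max_V\,[I(V;Y)-I(V;Z,S)].$$

This function is nonnegative by (2). It is continuous, because a continuous function on a simplex has a continuous convex envelope. Let $\mathcal L$ be its zero set. Every law supported on dead states lies in $\mathcal L$.

For $q\in\mathcal L$ and a maximizing $V$, (2) shows that $I(V;S|Y)=0$ and that $(V,X)$ is optimal in every state of the support. Two continuous functions therefore vanish on $\mathcal L$.

- The first is $g(q)=\sum_{s:J(s)=0}q(s)[H_q(Z|S=s)-h_s]$, where $h_s$ is the entropy fixed by rigidity.
- The second is $H_q(J)$. This needs checking only in the second case of regularity. There, positivity gives $P_{V|Y=y,S=s}=P_{V|Y=y}$ for every $y$ and every $s$ in the support. If one such state is dead, this law does not depend on $y$. Then $c_s=0$ throughout the support, so all its states are dead.

Assume $C_S=C^*$, and take reliable, secure codes whose rates tend to $C^*$. Call a family $(T_i)$ *tight* if $\sum_i\mathbb E\Delta(P_{X_iS_i|T_i})=o(n)$. If a continuous $\psi$ vanishes on $\mathcal L$, compactness gives $|\psi|\le\epsilon+K_\epsilon\Delta$ for each $\epsilon>0$ and some constant $K_\epsilon$. Every tight family therefore satisfies

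$$\sum_i\mathbb E|\psi(P_{X_iS_i|T_i})|=o(n). \tag{15}$$

**Step 1: tight families.** Let $A$ be any function of $S^n$, and reorder time in any way determined by $A$. Put $U_i^A=(A,Y^{i-1},Z_{i+1}^n,S_{i+1}^n)$. By (3) and the independence of $W$ and $A$,

$$\sum_i[I(W;Y_i|U_i^A)-I(W;Z_i,S_i|U_i^A)]=I(W;Y^n|A)-I(W;Z^n,S^n|A)\ge nC^*-o(n).$$

Since $\sum_i\mathbb Ec_{S_i}=nC^*$, the family $(U_i^A)$ is tight, uniformly in $A$ and in the ordering.

**Step 2: $H(J^n|Y^n)=o(n)$.** Take $A$ constant. Let $a_k$ be the average of $H(J_k|U_k^A)$ over all orderings. By (15), $\sum_ka_k=o(n)$. For fixed $\tau>0$, choose $k\ge(1-\tau)n$ with $a_k=o(1)$. For any set $B$ of $n-k$ times,

$$H(J^n|Y^n)\le H(Z_B,S_B)+\sum_{i\notin B}H(J_i|Y_{B^c\setminus\{i\}},Z_B,S_B).$$

The average of the right side over $B$ is at most $\tau n\log(|\mathcal Z||\mathcal S|)+ka_k$. Since $\tau$ is arbitrary, the claim follows.

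**Step 3: the inner layer.** Given $J^n$, put the $m$ times with $J_i=1$ first. In this order, let $U_i=U_i^{J^n}$ and $U_i'=U_i^{S^n}$. Define

$$T_i=(J^n,Y^{i-1},S_{i+1}^n)\ \ (i\le m),\qquad T_i=U_i\ \ (i>m).$$

This family is tight, because its first $m$ posteriors are supported on dead states. Below, expressions involving $m$ are evaluated given $J^n$ and then averaged. Applying (3) to the two blocks gives

$$\begin{aligned}\sum_i[H(S_i|T_i)-H(Y_i|T_i)]={}&H(S^n|J^n)-H(Y^n|J^n)\\&+H(Z_{m+1}^n|J^n,Y^m,S_{m+1}^n)-\sum_{i>m}H(Z_i|S_i,U_i).\end{aligned}$$

The second line is at least $\sum_{i>m}[H(Z_i|S_i,U_i')-H(Z_i|S_i,U_i)]$. This sum is $o(n)$, by (15) applied to $g$ and both families. The first line on the right is $H(S^n)-H(Y^n)-H(J^n|Y^n)$. Step 2 now gives

$$\frac1n\sum_i[H(S_i|T_i)-H(Y_i|T_i)]\ge H(S)-H(Y)-o(1), \tag{16}$$

where $Y$ is the output at a uniform time $Q$.

**Step 4: the limit.** The laws of the posteriors $P_{X_QS_Q|Q,T_Q}$ have a weakly convergent subsequence. By tightness of $(T_i)$, its limit $\pi$ is supported on $\mathcal L$. The mean of $\pi$ has state marginal $P_S$.

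By Carathéodory's theorem, a finitely supported law on $\mathcal L$ has the same mean and the same average of $H_q(S)-H_q(Y)$. Let $U$ index its atoms. Then (16) gives $I(U;S)\le I(U;Y)$. Choosing a maximizing $V$ at each atom gives the other two conditions in (11). ∎

## Appendix D: Proof of Proposition 1

Entropies in this appendix are in bits. The conflicts below play the role of the characteristic graph in coding for computing [20].

**The channel.** Consider binary $16\times256$ matrices $M$, each made of sixteen square blocks. Let $\sigma_1(M)$ list the $3840$ off-diagonal entries of the blocks. Let $\sigma_2(M)$ be the $16\times16$ matrix whose $j$th column is the sum of the columns of block $j$. Over $\mathbb F_2$, the map $(\sigma_1,\sigma_2)$ is a linear bijection, and $\sigma_2$ does not increase rank.

The state is $(T,S_0,S_1)$. The type $T$ is uniform on $\{1,2\}$, and $S_1$ is uniform on the range of $\sigma_T$. The variable $S_0$ is independent of both, with entropy $h_0$ given by $2h_0=3824+\frac78$.

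The input selects a bit $B$ and any $M$ with $\sigma_T(M)=S_1$, by supplying $\sigma_{3-T}(M)$. The eavesdropper sees $M$, and hence knows $\xi=(T,S_0,M)$. Let $\Xi$ be the alphabet of $\xi$.

Define a view $O$ of $M$, which includes a random parameter $\Theta$:

- If $T=1$, then $\Theta$ is a uniform nonzero vector in $\mathbb F_2^{16}$, and $O$ shows every column modulo $\Theta$.
- If $T=2$, then $\Theta$ is a uniform column index, and $O$ shows all other columns.

Two values of $\xi$ of the same type *conflict* in any of these cases:

- their $S_0$ components differ;
- $T=1$ and their matrix difference has rank at most two and at least two nonzero columns;
- $T=2$ and their matrix difference has rank at least three.

The receiver always sees $T$. With probability $1-\epsilon$ it sees $(O,B)$. Otherwise a *test* occurs: it is shown a uniform ordered conflicting pair $(\xi_0,\xi_1)$ and a uniform bit $c$. It then sees $(\xi,B)$ if $\xi\notin\{\xi_0,\xi_1\}$, and only $B\oplus c\mathbf 1\{\xi=\xi_1\}$ otherwise.

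We have $I(V;Y|S)-I(V;Z|S)\le I(V;Y|\xi)\le1$. Equality is attained with $V=B$ uniform and $M$ fixed in each state. Thus $C^*=1$.

**Condition (11) fails.** Suppose that it holds. Then

$$1=I(V;Y|U)-I(V;\xi|U)=I(V;B|U,\xi)-I(V;\xi|U,Y).$$

So, given $(U,\xi)$, the bit $B$ is uniform and determined by $V$. Also $I(V;\xi|U,Y)=0$.

If conflicting values $\xi_0,\xi_1$ were both possible given $U=u$, their tests would give

$$P(v|u,\xi_0,B=b)=P(v|u,\xi_1,B=b\oplus c)\quad\text{for }c=0,1.$$

This contradicts the fact that $V$ determines $B$. Hence the support of $\xi$ given $(U,T)$ is free of conflicts. In particular, $(U,T)$ determines $S_0$. Fix a value of $(U,T)$ and consider $\gamma=H(S_1)-H(O|\Theta)$.

For type 2, the possible values of $S_1$ differ by matrices of rank at most two, so $H(S_1)\le64$. Han's inequality [19] gives $H(O|\Theta)\ge\frac{255}{256}H(M)\ge\frac{255}{256}H(S_1)$. Thus $\gamma\le\frac14$.

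For type 1, the functional representation lemma [18] writes $M$ as a function of $S_1$ and an independent variable $\Omega$. Then

$$\gamma\le H(M|\Omega)-H(O|\Theta,\Omega)=H(M|O,\Omega).$$

Given $\Omega$, the possible matrices form a conflict-free set on which $\sigma_1$ is injective. Any other member that shares a view with $M$ differs from it by a rank-one matrix, and hence in a single column. All such members use the same column, since otherwise two of them would conflict. By injectivity, there are at most $2^{15}-1$ of them. Each shares the view for exactly one of the $2^{16}-1$ values of $\Theta$, and these values are distinct. Thus $\gamma\le\frac12$.

Given $\Theta$, the views of the two types contain at most $3840$ and $4080$ bits. The corresponding entropies of $S_1$ are $3840$ and $256$. Since $T$ is part of both $Y$ and $S$, and $B$ is independent of $(U,\xi)$,

$$I(U;Y)-I(U;S)\le\tfrac12\big(3824+\tfrac12+\tfrac14\big)-h_0+\epsilon\log|\Xi|=-\tfrac1{16}+\epsilon\log|\Xi|.$$

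For small $\epsilon$, this contradicts (11).

**The rate $C^*$ is achievable.** All parties know the types. With probability tending to one, they can form $n/2-o(n)$ pairs consisting of one use of each type. We apply Lemma 1 to the channel formed by a pair, marking its type-2 use by primes.

Let $D$ be an independent uniform matrix. Choose $M$ and $M'=M+D$ by solving

$$\sigma_1(M)=S_1,\qquad\sigma_2(M)=S_1'+\sigma_2(D).$$

Then $M$ and $D$ are independent and uniform, and so are $M$ and $M'$. Take $U=(S_0,S_0',D)$, and let $V=(B,B')$ be uniform and independent of all these variables.

Suppose two values of $M$ are consistent with $(U,Y,Y')$. The first output forces their difference to have rank at most two, so the second use was not a test. The difference then has a single nonzero column, so the first use was not a test either. Thus either $M$ is determined or both bits are seen directly. In both cases $(U,Y,Y')$ determines $V$, and

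$$I(V;Y,Y'|U)-I(V;\xi,\xi'|U)=2.$$

Given $U$, the two views leave exactly one of the $4096$ bits of $M$ undetermined. Therefore, for small $\epsilon$,

$$I(U;Y,Y')\ge(1-\epsilon)^2(3840+4080-4095)\ge2h_0=I(U;S,S').$$

Lemma 1 gives two bits per pair, so $C_S=1=C^*$. ∎
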